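\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\Ot}{\widetilde O}

\title[Noisy comparisons in nearly linear memory]{Learning Pairwise Orders from a Noisy Stream of Comparisons in Nearly Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider online rank aggregation in which pairs of $n$ items arrive independently from an unknown distribution $\D$, and each comparison is reversed independently with the same unknown probability $p\le(1-\gamma)/2$. We give a one-pass method that keeps polylogarithmically many bits per item and runs in time nearly linear in the length of the stream. It returns a pairwise predictor, not necessarily transitive, with error at most $\eps$ under $\D$. If no pair has probability above $\eps/n$, the method uses $\Ot(n/(\gamma^2\eps))$ comparisons. This is minimax optimal for such distributions up to logarithmic factors, even among methods with unlimited memory and time. No connectivity, expansion or degree assumption is needed. For arbitrary $\D$, the method uses $\Ot(n/(\gamma^2\eps^2))$ comparisons, and for $\eps\ge1/n$ this can be reduced to $\Ot(n/(\gamma^2\eps))$ by increasing the memory to $\Ot(n/\eps)$.
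\end{abstract}

\maketitle

\section{Introduction}

A ranking of $n$ items takes about $n\log n$ bits to write down, but learning it from noisy comparisons can take many more than $n$ observations. Match results, clicks and peer grades arrive as a stream that the ranker does not control, and one would like to use each observation once and then discard it.

Jarman, Kassab, Needell and Sietsema \cite{JKNS} proposed Kaczmarz updates for this purpose, with one score per item. For uniformly sampled pairs, they prove that the iterates reach the true ranking in finite time. They observe that randomly reversed comparisons drive the iterates away again, and they suggest treating other sampling distributions. Their work raises a basic question. Can a method whose memory is proportional to the number of items use noisy, passive comparisons as efficiently as a method that stores them all?

The question is hardest when the sampling is not uniform. An item's win rate then reflects its schedule as well as its rank, and if pairs rarely repeat, the noise cannot be removed by majority votes. We show that, up to logarithmic factors in the minimax rate, the answer is yes for all distributions under which pairs rarely repeat.

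\subsection{Contribution and Organization}
Section~\ref{sec:background} formulates the problem, discusses related work and recalls the lower bound. Section~\ref{sec:main} introduces our method, SiftRank, and its main guarantee, Theorem~\ref{thm:main}. To illustrate, let $\D$ be uniform on the $k$ edges of any graph and let $p<1/2$ be constant. After $\Ot(k)$ comparisons, SiftRank orders all but $n$ of the edges correctly while using only $\Ot(n)$ bits. Section~\ref{sec:noise} removes the need to know $p$ and gives a memory--sample tradeoff for arbitrary distributions. Section~\ref{sec:impl} treats implementation.

The output is a rule for ordering any requested pair. We convert it to a single ranking only for uniform sampling. The powers of the logarithms in our bounds are very large, and the contribution is theoretical.

\section{Problem Formulation and Background}\label{sec:background}

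The items $[n]$ have an unknown ranking. At each step, an unordered pair $e$ is drawn independently from a distribution $\D$, and its order is reported. The report is reversed independently with probability $p$. We write
\[
g=1-2p,\qquad \|\D\|_\infty=\max_e\D_e,
\]
and assume that a lower bound $0<\gamma\le g$ is known.

A \emph{predictor} orients every pair from a \emph{tail}, the item predicted to be lower, to a \emph{head}. Put $w_e=1$ if $e$ is oriented wrongly and $w_e=0$ otherwise. The error of the predictor is $\err=\sum_e\D_ew_e$. The target error is $\eps\in(0,1)$, and $\Ot$ hides a fixed power of $\log(n/(\gamma\eps))$.

\subsection{Background and Related Work}
With unlimited resources, the ranking with the fewest disagreements attains error $\eps$ after $\Ot(n/(\gamma^2\eps))$ comparisons for every $\D$ \cite{MN}. This approach stores the data and solves a feedback arc set problem. Efficient methods are known under uniform designs. Braverman and Mossel \cite{BM} treat one comparison of every pair. Mao, Weed and Rigollet \cite{MWR} determine the minimax rate for uniformly sampled pairs and nearly attain it for constant $\gamma$.

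For general $\D$, the closest efficient result is the online gambling algorithm of Hazan, Kale and Shalev-Shwartz \cite{HKS}. Its regret $O((nT\log^3n)^{1/2})$ after $T$ rounds gives a pairwise predictor from $\Ot(n/(\gamma^2\eps^2))$ comparisons. It tolerates arbitrary labels, but it stores a dense matrix and takes $\Ot(n^3)$ time per comparison. In our noise model, we reduce the memory to $\Ot(n)$ and the amortized time per comparison to polylogarithmic. When $\|\D\|_\infty\le\eps/n$, we also save a factor of $1/\eps$ in comparisons. Other related work concerns parametric models on general graphs \cite{YM}, vertex orderings in graph streams \cite{CGMV}, and learning rankings from counterexamples \cite{AMM}.

Several ingredients of our method are borrowed. The outer loop is logistic boosting \cite{FHT} with residual tests as in multicalibration \cite{HKRR}; see \cite{KS} for boosting under random label noise. We use the unbiased correction of noisy labels from \cite{NDRT}. The inner loop is a noisy power iteration \cite{HP}, with a separate sketch for each adaptive decision as in \cite{BJWY}. The new ingredient is Proposition~\ref{prop:sift}. It uses transitivity to locate a predictor's errors even when they are too rare to be detected from any single item's comparisons.

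\subsection{Two Tools}
The first tool is expander decomposition.

\begin{theorem}[\cite{SW}]\label{thm:sw}
Given a multigraph with $N$ edges and $\phi\in(0,1)$, one can partition its vertices so that every part induces a subgraph of conductance at least $\phi$, and $O(\phi N\log^3N)$ edges join different parts. The algorithm is randomized, takes time $N(\log N)^{O(1)}/\phi$, and fails with probability at most $N^{-c}$ for any prescribed constant $c$.
\end{theorem}

The second is random projection \cite{Ach}. If $u$ is a fixed vector and $\xi^1,\dots,\xi^d$ are independent vectors of uniform signs, then $(d^{-1}\sum_l\langle u,\xi^l\rangle^2)^{1/2}$ is within a factor $1\pm\delta$ of the Euclidean norm $|u|$, except with probability $2e^{-\Omega(d\delta^2)}$.

\subsection{Necessary Pairwise Comparisons}\label{sec:lower}
We recall why $n/(g^2\eps)$ is the right benchmark; compare \cite{MWR}. Let $\D$ be uniform and $1\le k\le n/4$. Arrange at least half of the items in consecutive groups of size $2k$. Each group has $k$ anchors in a fixed order. Each of its other $k$ items is placed independently either below or above all its anchors, and items on the same side are ordered by index.

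Changing one such choice reverses at most $2k$ pairs, including the $k$ pairs with the anchors. The two resulting streams of length $T$ have squared Hellinger distance $O(g^2kT/n^2)$. By Assouad's lemma, every predictor has expected error $\Omega(k/n)$ unless $T=\Omega(n^2/(g^2k))$. Taking $k$ to be a large multiple of $\eps n$ shows that $\Omega(n/(g^2\eps))$ comparisons are necessary for $2/(n-1)\le\eps\le c$, where $c>0$ is absolute. In this range the uniform distribution satisfies $\|\D\|_\infty\le\eps/n$.

\section{SiftRank: Method and Theoretical Guarantees}\label{sec:main}

We begin with the main result.

\begin{theorem}\label{thm:main}
Let $\theta\in[1/n,1]$, and suppose that either $\theta=1$ or $\|\D\|_\infty\le\theta/n$. There is a one-pass algorithm, given only $n,\eps,\gamma,\theta$, that reads
\[
T=\Ot\left(\frac{n}{\gamma^2\eps}\Big(1+\frac\theta\eps\Big)\right)
\]
comparisons, uses $\Ot(n)$ bits and $\Ot(T)$ time, and returns a predictor with $\err\le\eps$ with probability at least $1-1/n$. The predictor orders any pair in $\Ot(1)$ time.
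\end{theorem}

The choice $\theta=\eps$ matches the lower bound in Section~\ref{sec:lower} when $\gamma$ is comparable to $g$. The choice $\theta=1$ applies to every distribution.

Our parameters are
\begin{gather*}
L=\Big\lceil C_0\log\frac{4n}{\gamma\eps}\Big\rceil,\quad \phi=L^{-4},\quad \lambda=\frac{\phi^2}{16},\quad H=\frac L\lambda,\quad \eta=H^{-10},\quad\delta=\eta^2,\\
\kappa=\frac\delta{20L^2},\quad \omega=\frac{\delta\eps}{nL^3},\quad m=\Big\lceil \frac{L^Cn}{\gamma^2\eps}\Big(1+\frac\theta\eps\Big)\Big\rceil .
\end{gather*}
Here $C$ is a large absolute constant, and $C_0$ is sufficiently large in terms of $C$. A \emph{batch} consists of $m$ fresh comparisons, read one at a time. Each concentration bound below fails with conditional probability at most $e^{-L}$, and we use at most $n^2L^{O(1)}$ of them. We therefore assume that they all hold and that every call to Theorem~\ref{thm:sw} succeeds. The total failure probability is at most $1/n$.

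In this section we assume that we have a guess $g'\in[\gamma,1]$ with
\begin{equation}\label{eq:guess}
|g/g'-1|\le\eps L^{-C}.
\end{equation}
For a report on $e$, let $Y=1$ if it agrees with the current orientation and $Y=-1$ otherwise. Since $\mathbb E[Y\mid e]=g(1-2w_e)$, the estimate $\hat w=(1-Y/g')/2$ satisfies
\begin{equation}\label{eq:what}
|\hat w|\le1/\gamma,\qquad |\mathbb E[\hat w\mid e]-w_e|\le\eps L^{-C}.
\end{equation}

SiftRank maintains an orientation and a confidence $s_e\in[0,L]$ for every pair. Both are represented implicitly by the list of past updates. We regard $q_e=1/(1+e^{s_e})$ as the predicted probability that $e$ is wrong. A \emph{test} is a function $\psi$ from pairs to $[-1,1]$, and its advantage is
\[
\adv(\psi)=\sum_e\D_e(w_e-q_e)\psi_e .
\]
Algorithm~\ref{alg:main} repeatedly moves along a test of large advantage.

\begin{algorithm}[ht]
\caption{SiftRank}\label{alg:main}
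\begin{algorithmic}[1]
\State Orient pairs by index and set $s_e=0$.
\For{$\lceil16L/\kappa^2\rceil$ rounds}
\State Collect the constant test $1$ and all tests from \Call{Sift}{$\beta$}, $\beta=2^{-1},\dots,2^{-2L}$.
\State Choose the test $\psi$ maximizing the mean of $(\hat w-q_e)\psi_e$ on a batch.
\State Set $s_e\gets s_e-\kappa\psi_e/4$. If $s_e<0$, reverse $e$ and replace $s_e$ by $-s_e$.
\State Truncate $s_e$ at $L$.
\EndFor
\State \Return the orientation
\end{algorithmic}
\end{algorithm}

The idea behind \textsc{Sift} is as follows. With $k$ comparisons per item, one item's error rate can be estimated only to within about $k^{-1/2}$. An average of these rates over $k$ distinct neighbors, however, can be estimated to within about $k^{-1}$. We can therefore simulate a random walk whose steps are weighted by error rates. If no test has an advantage, this walk behaves like the unweighted walk, which mixes quickly on an expander. Transitivity will force it to mix slowly.

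\subsection{Finding a Test}
Fix the current predictor and a value of $\beta$. The \emph{level} $\beta$ consists of the pairs with $\beta/2<q_e\le\beta$. Let $M$ be the sum of $\D_eq_e$ over this level. We analyze \textsc{Sift} under the assumption
\begin{equation}\label{eq:mass}
M\ge\eps/(10L^2).
\end{equation}
Note that $M\le\beta\le1/2$. Give each item a tail copy and a head copy, and let $V$ be the set of these $2n$ vertices. Each pair in the level becomes an edge from the tail copy of its tail to the head copy of its head. This graph is bipartite.

\emph{Clusters.} In one batch, accept each pair of the level with probability $q_e$, and store the first $N=\lceil nL^3/\delta^2\rceil$ accepted edges. If there are fewer, return no tests. Otherwise apply Theorem~\ref{thm:sw}, and call the parts \emph{clusters}. Let $E$ contain all edges of the level, sampled or not, whose ends lie in the same cluster.

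\emph{Vertex weights.} In another batch, compute the mean $\hat\mu_v$ of $q_e\one\{v\in e\in E\}$. Define $Z$ and a probability vector $\pi$ by
\[
Z\pi_v=(1+\delta/4)\hat\mu_v+2\omega .
\]
Let $\Pi$ replace a vector by its $\pi$-weighted mean on each cluster. For $e\in E$ put
\[
G_e=\D_eq_e/Z,\qquad F_e=\D_ew_e/Z,
\]
and set both to zero outside $E$. Define
\[
\mu_v=\sum_{e\ni v}G_e,\qquad \nu_v=\sum_{e\ni v}F_e,\qquad f_v=\frac{\nu_v}{\pi_v},\qquad P_{uv}=\frac{G_{uv}}{\pi_u}.
\]
Thus $f$ is the unknown density of errors, and $P$ is self-adjoint in $L^2(\pi)$. Products of vectors are coordinatewise. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are those of $L^1(\pi)$ and $L^2(\pi)$, and $\|x\|_\nu=\sum_v\nu_v|x_v|$.

\emph{Estimators.} Summing over the comparisons in a batch, define
\[
\hat f_v=\frac1{mZ\pi_v}\sum_{v\in e\in E}\hat w,\qquad
(\hat Px)_u=\frac1{mZ\pi_u}\sum_{e=uv\in E}q_ex_v .
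\]
Use one batch to fix $B_1=\{v:\hat f_v>0.85\beta^{-1/2}\}$, and put
\[
Wx=P(\one_{V\setminus B_1}fx),\qquad \hat Wx=\hat P(\one_{V\setminus B_1}\hat fx).
\]
Each use of $\hat P$ takes a new batch. Each use of $\hat W$ takes two, first for $\hat f$ and then for $\hat P$. The same batches can act on several vectors at once. All these operators are block diagonal with respect to the clusters.

Algorithm~\ref{alg:sift} \emph{records} a list of vectors, each clipped to $[-1,1]^V$. The instruction $\textsc{Probe}(x)$ computes $\sigma=\operatorname{sign}(\hat Wx-\hat Px)$ and then records $x\cdot\hat P\sigma$. Put $a_h=(1-\lambda)^h$ and $d=\lceil L^2/\delta^2\rceil$. The matrices $U_h$ and $R_h$ are never formed. We store only their products with the vectors $\xi^{h',l}$.

\begin{algorithm}[ht]
\caption{Sift$(\beta)$}\label{alg:sift}
\begin{algorithmic}[1]
\State Compute the clusters, $\pi$ and $B_1$. Record $\one$ and $\one_{B_1}$.
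\State \Call{Probe}{$\one$}. Set $B_2=\{v:|(\hat W\one)_v-1|>\eta\}$ and record $\one_{B_2}$.
\State Set $B=B_1\cup B_2$ and $U_0=D_0=\operatorname{diag}(\one_{V\setminus B})$. Record $\frac12D_0\hat WD_0\one$.
\State Draw independent uniform $\xi^{h,l}\in\{\pm1\}^V$ for $1\le h\le H$ and $1\le l\le d$.
\For{$h=1,\dots,H$}
\State \Call{Probe}{$U_{h-1}\xi^{h,l}/(LH^2a_{h-1})$} for every $l$.
\State With a new $\hat W$, set $Q_h=\frac12(I+D_0\hat W)$ and $R_h=(I-\Pi)Q_hU_{h-1}$.
\State Set $X_h=\{v:(d^{-1}\sum_l(R_h\xi^{h,l})_v^2)^{1/2}>H^2a_h/2\}$ and record $\one_{X_h}$.
\State Set $D_h=\operatorname{diag}(\one_{V\setminus(B\cup X_h)})$ and $U_h=D_hR_h$.
\EndFor
\State \Return the tests $\psi_{uv}=\pm\one\{uv\in E\}(x_u+x_v)/2$ for all recorded $x$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sift}
Under \eqref{eq:guess} and \eqref{eq:mass}, \textsc{Sift} returns a test with advantage at least $\delta M/2$.
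\end{proposition}

We prove this through five lemmas. The first says that the unweighted walk contracts bounded vectors.

\begin{lemma}\label{lem:cluster}
We have $Z\ge M$, $Z\pi_v\ge\omega$, $\mu\le\pi$ and $\sum_v(\pi_v-\mu_v)\le\delta$. Moreover, for all $x\in[-1,1]^V$,
\begin{equation}\label{eq:contract}
\big\|(I-\Pi)\tfrac12(I+P)x\big\|_2\le(1-2\lambda)\|x\|_2+O(\eta).
\end{equation}
\end{lemma}

\begin{proof}
Since $mM\ge2N$, enough edges are accepted. They are independent, with law $\D_eq_e/M$ on the level. For a partition of $V$ with internal edge set $E$, and for $y\in[-2,2]^V$, consider the three functions
\[
\one_E(uv),\qquad\one_E(uv)(y_u-y_v)^2,\qquad\one_E(uv)(y_u^2+y_v^2).
\]
Their sample means are within $\delta$ of their expectations, simultaneously for all partitions and all $y$. This follows from Hoeffding's inequality and a union bound over at most $(2n)^{2n}$ partitions and a net of $(O(1/\delta))^{2n}$ vectors.

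At most $N/4$ stored edges join different clusters. Hence $\sum_{e\in E}\D_eq_e\ge M/2$, that is, $Z\sum_v\mu_v\ge M$. Chernoff's inequality gives $|\hat\mu_v-Z\mu_v|\le\delta Z\mu_v/8+\omega/2$, so
\[
Z\mu_v+\omega\le Z\pi_v\le(1+\delta/2)Z\mu_v+3\omega .
\]
Summing over $v$ and using \eqref{eq:mass} proves the first assertions.

Let $c$ be the vector of cluster means of $x$, weighted by degrees in the stored induced subgraphs. Apply Cheeger's inequality in these subgraphs, and then the uniform estimate with $y=x-c$. This gives
\[
\sum_{uv\in E}G_{uv}(x_u-x_v)^2\ge\frac{\phi^2}2\sum_v\mu_v(x_v-c_v)^2-O(\delta)\ge8\lambda\|x-\Pi x\|_2^2-O(\delta).
\]
Put $x'=x-\Pi x$. As $\mu\le\pi$, the left side is at most $\langle x',(I-P)x'\rangle_\pi$. Since $0\preceq\frac12(I+P)\preceq I$,
\[
\|\tfrac12(I+P)x'\|_2^2\le\langle x',\tfrac12(I+P)x'\rangle_\pi\le(1-4\lambda)\|x'\|_2^2+O(\delta).
\]
Finally, $\|P\Pi x-\Pi x\|_2\le\|P\one-\one\|_2\le\sqrt\delta=\eta$. These bounds give \eqref{eq:contract}.
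\end{proof}

The next lemma is the only step in the proof of Proposition~\ref{prop:sift} that uses the bound on $\|\D\|_\infty$.

\begin{lemma}\label{lem:estimates}
If $x$ is chosen before the relevant batches are drawn, then
\begin{enumerate}
\item $\|\hat f-f\|_\infty\le\delta\beta^{-1/2}$;
\item $\|\hat Px-Px\|_\infty\le\delta\beta^{1/2}\|x\|_\infty$;
\item $\|P((\hat f-f)x)\|_\infty\le\delta\|x\|_\infty$;
\item $\|\hat Wx-Wx\|_\infty\le2\delta\|x\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\|x\|_\infty=1$. A comparison is an edge of $E$ at $v$ with probability at most $2Z\pi_v/\beta$. By \eqref{eq:what} and \eqref{eq:mass}, the biases in (1) and (3) are at most $2\eps L^{-C}/\beta\le20L^{2-C}\le\delta/2$. There is no bias in (2).

Each coordinate of each estimator is a mean of $m$ independent terms. In (1), a term has magnitude at most $1/(\gamma\omega)$ and second moment at most $2/(\gamma^2\beta\omega)$. In (2), the corresponding bounds are $\beta/\omega$ and $2\beta/\omega$.

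For coordinate $u$ in (3), a sampled edge contributes $P_{uv}x_v\hat w/(Z\pi_v)$, where $v$ is its endpoint on the side opposite to $u$. This has magnitude at most $1/(\gamma\omega)$ and second moment at most
\[
\frac2{\gamma^2\beta}\sum_v\frac{P_{uv}^2}{Z\pi_v}\le\frac2{\gamma^2\omega}\max_v\frac{P_{uv}}\beta
\le\frac2{\gamma^2\omega}\min\Big\{\frac{\|\D\|_\infty}\omega,\frac1M\Big\}\le\frac{L^{O(1)}n\theta}{\gamma^2\eps^2}.
\]
Bernstein's inequality and the choice of $m$ prove (1)--(3).

By (1) applied to the batch that defines $B_1$,
\begin{equation}\label{eq:B1}
f\ge0.8\beta^{-1/2}\ge1.1\ \text{ on }B_1,\qquad f\le0.9\beta^{-1/2}\ \text{ off }B_1 .
\end{equation}
Thus a new $\hat f$ has magnitude at most $\beta^{-1/2}$ off $B_1$. Applying (2) to $\one_{V\setminus B_1}\hat fx$ and (3) to $\one_{V\setminus B_1}x$ gives (4).
\end{proof}

The two tests made from $x$ have advantages $\pm\frac Z2\sum_vx_v(\nu_v-\mu_v)$. By Lemma~\ref{lem:cluster}, Proposition~\ref{prop:sift} holds unless
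\begin{equation}\label{eq:fail}
\Big|\sum_vx_v(\nu_v-\pi_v)\Big|\le2\delta\qquad\text{for every recorded }x .
\end{equation}
We assume \eqref{eq:fail} in the next three lemmas and derive a contradiction. Put $K=D_0WD_0$.

\begin{lemma}\label{lem:trim}
We have $|\nu(V)-1|\le2\delta$ and $\pi(B)+\nu(B)=O(\eta)$. Every probed vector with $\|x\|_\infty\le1$ satisfies $\|Wx-Px\|_1=O(\delta)$. The matrix $K$ is nonnegative, $\nu_uK_{uv}$ is symmetric in $u,v$, and
\[
K\one\le(1+2\eta)\one,\qquad\|K\one-\one\|_\nu=O(\eta).
\]
\end{lemma}

\begin{proof}
The recorded vector $\one$ gives the first claim. The vector $\one_{B_1}$ and \eqref{eq:B1} give $\pi(B_1)\le\nu(B_1)\le22\delta$. For a probed $x$, Lemma~\ref{lem:estimates} and the self-adjointness of $P$ give
\[
\|Wx-Px\|_1\le\langle\sigma,Wx-Px\rangle_\pi+6\delta
\le\sum_vx_v(P\sigma)_v(\nu_v-\pi_v)+\nu(B_1)+6\delta .
\]
The vector recorded by the probe is within $\delta$ of $x\cdot P\sigma$ in every coordinate. Hence the right side is $O(\delta)$ by \eqref{eq:fail}.

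In particular, $\|W\one-\one\|_1=O(\delta)$. We have $|W\one-\one|\ge\eta/2$ on $B_2$, so $\pi(B_2)=O(\eta)$. By \eqref{eq:fail}, also $\nu(B_2)=O(\eta)$. Off $B$ we have $|W\one-\one|\le2\eta$, which gives the upper bound on $K\one$. Symmetry holds because $\nu_uK_{uv}$ equals $f_uG_{uv}f_v$ for $u,v\notin B$ and is zero otherwise.

Next, $\sum_u\pi_u(W\one_B)_u\le\sum_{v\in B}\mu_vf_v\le\nu(B)$. Therefore
\[
\sum_u\pi_u(K\one)_u\ge(1-2\eta)(1-\pi(B))-\nu(B)=1-O(\eta).
\]
Line 3 of Algorithm~\ref{alg:sift} records a vector within $\delta$ of $K\one/2$. By \eqref{eq:fail}, $\sum_u\nu_u(K\one)_u\ge1-O(\eta)$ as well. Together with $K\one\le(1+2\eta)\one$, this proves the last claim.
\end{proof}

We now use transitivity. In each cluster $A$ with $\nu(A)>0$, order the vertices by the true ranks of their items, breaking ties arbitrarily. In this order, assign them consecutive subintervals of $[0,1]$ of lengths $b_v=\nu_v/\nu(A)$. Let $\rho_v$ be the midpoint of the interval of $v$. On the other clusters put $b_v=\rho_v=0$.

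\begin{lemma}\label{lem:slow}
We have
\[
\sum_{u,v}\nu_uK_{uv}|\rho_u-\rho_v|=O(\eta),\qquad\sum_v\nu_vb_v=O(\eta).
\]
\end{lemma}

\begin{proof}
For $e\in E$ with tail $u$ and head $v$, put $\Gamma_e=\nu_uK_{uv}$ and $\Delta_e=\rho_v-\rho_u$. If $e$ is correct, then $F_e=0$ and $\Delta_e\ge0$. If $e$ is wrong, then $\Delta_e\le-(b_u+b_v)/2$ and $G_e=q_eF_e$, so \eqref{eq:B1} gives $\Gamma_e\le0.81F_e$. In both cases,
\[
(\Gamma_e-F_e)\Delta_e\ge\tfrac1{10}(\Gamma_e+F_e)|\Delta_e| .
\]
The weighted degrees of $v$ under $\Gamma$ and $F$ are $\nu_v(K\one)_v$ and $\nu_v$. Every vertex occurs only as a head or only as a tail. Taking the plus sign for heads and the minus sign for tails, we obtain
\[
\sum_e(\Gamma_e-F_e)\Delta_e=\sum_v\pm\rho_v\nu_v\big((K\one)_v-1\big)=O(\eta).
\]
Thus $\sum_e(\Gamma_e+F_e)|\Delta_e|=O(\eta)$. The first claim follows. So does the second, since $\sum_v\nu_vb_v=\sum_{uv\in E}F_{uv}(b_u+b_v)\le2\sum_eF_e|\Delta_e|$.
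\end{proof}

The weighted walk therefore barely changes the position $\rho$. On the other hand, the failure of the tests makes the power iteration decay.

\begin{lemma}\label{lem:fast}
We have $\nu(X_h)=O(H^{-4})$ for every $h$, and $\|U_Hx\|_\infty\le\delta\|x\|_\infty$ for every $x$.
\end{lemma}

\begin{proof}
For a matrix $U$, put $\|U\|_*=(\sum_v\pi_v|U(v,\cdot)|^2)^{1/2}$. We show by induction that $\|U_h\|_*\le a_h$ and that every row of $U_h$ has Euclidean norm at most $H^2a_h$. Both statements hold for $h=0$.

The matrices $U_{h-1}$ and $R_h$ are independent of $\xi^{h,1},\dots,\xi^{h,d}$. These vectors therefore estimate all their row norms within a factor $1\pm\delta$. By Hoeffding's inequality, each vector $x$ probed at step $h$ has $\|x\|_\infty\le1$. It also vanishes on $B$.

Let $\hat W$ be the estimator in $Q_h$. By Lemmas~\ref{lem:estimates} and~\ref{lem:trim}, the vector $D_0\hat Wx-Px$ has supremum norm $O(1)$ and $L^1(\pi)$ norm $O(\eta)$. Its $L^2(\pi)$ norm is therefore $O(\sqrt\eta)$. Undoing the scaling of $x$ and applying \eqref{eq:contract} gives
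\[
\|R_h\xi^{h,l}\|_2\le(1-2\lambda)\|U_{h-1}\xi^{h,l}\|_2+O(LH^2\sqrt\eta)\,a_{h-1}.
\]
Take the root mean square over $l$. Since $LH^2\sqrt\eta=\lambda H^{-2}$,
\[
\|R_h\|_*\le\big(1-2\lambda+O(\delta+\lambda H^{-2})\big)a_{h-1}\le a_h .
\]
The rows of $R_h$ outside $X_h$ have norm at most $H^2a_h$, which completes the induction.

The rows in $X_h$ have norm at least $H^2a_h/4$. Thus $\pi(X_h)\le16H^{-4}$, and \eqref{eq:fail} gives the bound on $\nu(X_h)$. Finally, Cauchy--Schwarz gives $\|U_Hx\|_\infty\le H^2e^{-L}\sqrt{2n}\,\|x\|_\infty\le\delta\|x\|_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sift}]
Suppose that \eqref{eq:fail} holds. Let
\[
J=D_HQ_H\cdots D_1Q_1D_0
\]
be the iteration without the subtraction of cluster means. Since $\Pi$ has rank one on each cluster, $U_H-J$ has rank at most $H$ on each cluster.

For $0\le j\le H$, let $\tau_j$ be the symmetric tent function of height one supported on $[j/(H+1),(j+1)/(H+1)]$. It has Lipschitz constant $2(H+1)$ and integral $1/(2(H+1))$. Define $t_j(v)=\tau_j(\rho_v)$. By Lemmas~\ref{lem:trim} and~\ref{lem:slow},
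\[
\|Kt_j-t_j\|_\nu=O(H\eta).
\]

Put $z_0=D_0t_j$ and $z_h=D_hQ_hz_{h-1}$. The vector $z_{h-1}$ vanishes on $B$ and is determined before the batches for $Q_h$ are drawn. Lemma~\ref{lem:estimates} therefore gives
\[
\|Q_hz_{h-1}-\tfrac12(I+K)z_{h-1}\|_\infty\le\delta\|z_{h-1}\|_\infty .
\]
It follows that $\|z_h\|_\infty\le\|Q_hz_{h-1}\|_\infty\le(1+2\eta)^h\le2$. By the symmetry in Lemma~\ref{lem:trim}, $K$ has norm at most $1+2\eta$ on $L^1(\nu)$. Multiplication by $D_h$ changes $Q_hz_{h-1}$ by at most $2\nu(B\cup X_h)$ in this norm. Hence
\[
\|z_h-t_j\|_\nu\le(1+\eta)\|z_{h-1}-t_j\|_\nu+O(H\eta+H^{-4}).
\]
As $\|z_0-t_j\|_\nu=O(\eta)$, we obtain $\|Jt_j-t_j\|_\nu=O(H^{-3})$.

On each cluster, the rank bound provides a combination of $t_0,\dots,t_H$ in the kernel of $U_H-J$ whose largest coefficient has magnitude one. Join these combinations into a vector $x$. The tents have disjoint interiors, so $\|x\|_\infty\le1$. Since $J$ is block diagonal and $Jx=U_Hx$,
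\[
\|x\|_\nu\le\|U_Hx\|_\nu+\sum_j\|Jt_j-t_j\|_\nu=O(H^{-2}).
\]
On a cluster $A$, however, $|x|\ge t_j$ for some $j$. Comparing the midpoint sum for $\tau_j$ with its integral gives
\[
\sum_{v\in A}\nu_v|x_v|\ge\frac{\nu(A)}{2(H+1)}-(H+1)\sum_{v\in A}\nu_vb_v .
\]
Summing over clusters and using Lemma~\ref{lem:slow} yields $\|x\|_\nu=\Omega(H^{-1})$. This is a contradiction for large $H$.
\end{proof}

\subsection{Convergence}
We can now analyze the outer loop.

\begin{proposition}\label{prop:boost}
Under \eqref{eq:guess} and the hypothesis of Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} returns a predictor with $\err\le\eps$.
\end{proposition}

\begin{proof}
Let $\ell(z)=\log(1+e^{-z})$, and put
\[
\Phi=\sum_e\D_e\,\ell\big((1-2w_e)s_e\big),\qquad S=\sum_e\D_eq_e .
\]
Then $S\le\Phi$, $\err\le\Phi/\log2$, and $\Phi\le2S+(L+1)\err$.

Suppose that $\Phi\ge\eps/2$. If $\err\ge2S$, the constant test has advantage at least $\Phi/(2L+4)$. Otherwise $S\ge\Phi/(2L+4)$, so one of the $2L$ levels has $M\ge\Phi/(5L^2)$. This level satisfies \eqref{eq:mass}, and Proposition~\ref{prop:sift} applies. In either case, some collected test has advantage at least $2\kappa\Phi$.

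Since $n\theta\ge1$, we have $m\ge L^C/(\gamma\eps)^2$. By \eqref{eq:what} and Hoeffding's inequality, the selection batch estimates every advantage to within $\kappa\eps/4$. Thus the chosen test has advantage at least $\kappa\Phi$.

The derivative of the loss of $e$ in $s_e$ is $w_e-q_e$. Its second derivative is at most $3q_e$ within distance one of $s_e$. Reversing a pair and negating $s_e$ preserves the loss, and truncation increases it by at most $e^{-L}$. The new potential is therefore at most
\[
\Phi-\frac\kappa4\adv(\psi)+\frac{\kappa^2}8S+e^{-L}\le\Big(1-\frac{\kappa^2}{16}\Big)\Phi .
\]
If instead $\Phi<\eps/2$, then $|\ell'|\le\ell$ shows that the new potential is at most $e^{\kappa/4}\Phi+e^{-L}\le0.6\eps$. Initially $\Phi\le\log2$. Hence $\Phi\le0.6\eps$ after the prescribed number of rounds, and $\err\le\eps$.
\end{proof}

\section{Unknown Noise and Redundant Data}\label{sec:noise}

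We first remove assumption \eqref{eq:guess} by refining the guess and the predictor together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $j=3,\dots,\max\{3,\lceil\log_2(1/\eps)\rceil\}$, we construct a predictor with error at most $\eps_j=2^{-j}$. Keep $L$ fixed throughout.

At stage $j$, run Algorithm~\ref{alg:main} with target $\eps_j/2$ for each guess in a geometric grid of ratio $1+\eps_jL^{-C}/4$, on an interval inside $[\gamma,1]$ that contains $g$. One of these guesses satisfies \eqref{eq:guess} for that target. For each resulting predictor, estimate
\[
\mathbb EY=g(1-2\err)
\]
to within $\gamma\eps_j/2$, using $\Ot((\gamma\eps)^{-2})$ fresh comparisons. Keep the predictor with the largest estimate $\hat g$. By Proposition~\ref{prop:boost}, its error is at most $\eps_j$. Moreover,
\[
1-\tfrac52\eps_j\le\hat g/g\le1+\tfrac12\eps_j .
\]
The first stage uses the whole interval $[\gamma,1]$. Each later stage uses the interval supplied by this inequality, intersected with $[\gamma,1]$. Thus every grid has $L^{O(1)}$ points.

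In total we use $mL^{O(1)}$ comparisons, as claimed. The time and memory bounds are verified in Section~\ref{sec:impl}.
\end{proof}

Frequently repeated pairs can be handled separately, at a cost in memory.

\begin{corollary}\label{cor:tradeoff}
Let $\eps\ge1/n$ and $1\le k\le1/\eps$. For every $\D$, one can obtain a predictor with $\err\le\eps$, with probability at least $1-2/n$, in one pass using $\Ot(nk)$ bits and
\[
\Ot\Big(\frac n{\gamma^2\eps^2k}\Big)
\]
comparisons and time.
\end{corollary}

\begin{proof}
Put $\theta=1/k$. Store the first $\lceil L^3n/\theta\rceil$ pairs. With high probability these include every pair with $\D_e\ge\theta/n$. In a further batch, count the reports on each stored pair, and keep those with empirical frequency at least $\theta/(2n)$.

Since $m\theta/n\ge L^C/\gamma^2$, Chernoff's inequality gives three conclusions. All pairs with $\D_e\ge\theta/n$ are kept, all kept pairs have $\D_e\ge\theta/(4n)$, and majority vote orders all kept pairs correctly.

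Fix these orders, and ignore the kept pairs inside Algorithm~\ref{alg:main}. The remaining measure has atoms at most $\theta/n$. Section~\ref{sec:main} uses only that the total mass is at most one, so its conclusions still hold. In the selection of guesses above, evaluate the combined predictor on all pairs. As $\theta\ge\eps$, the bound of Theorem~\ref{thm:main} becomes the stated one.
\end{proof}

\section{Implementation}\label{sec:impl}

\subsection{Memory and Time}
Each round of Algorithm~\ref{alg:main} stores the chosen level and, for each vertex, a cluster label and one coordinate of the chosen test. Replaying these $L^{O(1)}$ updates computes the orientation and confidence of a pair from the records of its two items.

\textsc{Sift} stores $N=\Ot(n)$ edges and $L^{O(1)}$ vectors. Processing a comparison takes $L^{O(1)}$ operations on the records of its two items and on global counters. Between batches, all operations take $\Ot(n)$ time and space, including Theorem~\ref{thm:sw}, which we abort if it exceeds its time bound. These bounds also hold for incorrect guesses and for levels that violate \eqref{eq:mass}.

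Polylogarithmic precision is sufficient. Round $q_e$ down to a multiple of $2^{-10L}$. This changes the potential inequality by $O(2^{-10L})$, and the analysis of \textsc{Sift} applies to the rounded values. Every linear operator in that procedure has $\ell_\infty$ operator norm $e^{O(L)}$. Carrying $O(HL)$ bits therefore keeps the accumulated error in each sketch below $e^{-10L}$. This is absorbed by the slack in the thresholds and in Lemma~\ref{lem:estimates}, and it does not affect the independence of unused sketches. The total memory is $\Ot(n)$ bits.

\subsection{Producing a Ranking}
Ailon and Mohri \cite{AM} show that randomized QuickSort, run with an arbitrary pairwise predictor, uses $O(n\log n)$ calls in expectation. Its expected Kendall tau distance from any fixed ranking is at most twice the number of pairs on which the predictor disagrees with that ranking. For uniform $\D$, a successful run of SiftRank thus gives a ranking with expected distance at most $2\eps\binom n2$, within the same memory bound.

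\section{Conclusion}
When comparisons are reversed at a common rate and no pair has probability above $\eps/n$, nearly linear memory and time suffice to predict pairwise orders at the minimax rate, up to logarithmic factors. We have not determined whether the extra memory in Corollary~\ref{cor:tradeoff} is necessary when some pairs are much more frequent. Our proof also leaves open the treatment of pair-dependent noise and the construction of a single ranking with the same guarantees under nonuniform sampling.

\begin{thebibliography}{99}
\bibitem{Ach} Achlioptas, D.: Database-friendly random projections: Johnson--Lindenstrauss with binary coins. J. Comput. Syst. Sci. \textbf{66}, 671--687 (2003)
\bibitem{AM} Ailon, N., Mohri, M.: An efficient reduction of ranking to classification. In: Proc. COLT (2008)
\bibitem{AMM} Alon, N., Moran, S., Moran, S.: Sorting from counterexamples. arXiv:2608.21579 (2026)
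\bibitem{BJWY} Ben-Eliezer, O., Jayaram, R., Woodruff, D.P., Yogev, E.: A framework for adversarially robust streaming algorithms. In: Proc. PODS (2020)
\bibitem{BM} Braverman, M., Mossel, E.: Noisy sorting without resampling. In: Proc. SODA (2008)
\bibitem{CGMV} Chakrabarti, A., Ghosh, P., McGregor, A., Vorotnikova, S.: Vertex ordering problems in directed graph streams. In: Proc. SODA (2020)
\bibitem{FHT} Friedman, J., Hastie, T., Tibshirani, R.: Additive logistic regression: a statistical view of boosting. Ann. Statist. \textbf{28}, 337--407 (2000)
\bibitem{HP} Hardt, M., Price, E.: The noisy power method: a meta algorithm with applications. In: Adv. Neural Inf. Process. Syst. (2014)
\bibitem{HKS} Hazan, E., Kale, S., Shalev-Shwartz, S.: Near-optimal algorithms for online matrix prediction. In: Proc. COLT (2012). arXiv:1204.0136
\bibitem{HKRR} H\'ebert-Johnson, \'U., Kim, M.P., Reingold, O., Rothblum, G.N.: Multicalibration: calibration for the (computationally-identifiable) masses. In: Proc. ICML (2018)
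\bibitem{JKNS} Jarman, B., Kassab, L., Needell, D., Sietsema, A.: Stochastic iterative methods for online rank aggregation from pairwise comparisons. arXiv:2407.02656 (2024)
\bibitem{KS} Kalai, A.T., Servedio, R.A.: Boosting in the presence of noise. J. Comput. Syst. Sci. \textbf{71}, 266--290 (2005)
\bibitem{MWR} Mao, C., Weed, J., Rigollet, P.: Minimax rates and efficient algorithms for noisy sorting. In: Proc. ALT (2018). arXiv:1710.10388
\bibitem{MN} Massart, P., N\'ed\'elec, \'E.: Risk bounds for statistical learning. Ann. Statist. \textbf{34}, 2326--2366 (2006)
\bibitem{NDRT} Natarajan, N., Dhillon, I.S., Ravikumar, P., Tewari, A.: Learning with noisy labels. In: Adv. Neural Inf. Process. Syst. (2013)
\bibitem{SW} Saranurak, T., Wang, D.: Expander decomposition and pruning: faster, stronger, and simpler. In: Proc. SODA (2019)
\bibitem{YM} Yang, Y., Ma, C.: Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030 (2026)
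\end{thebibliography}

\end{document}
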